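# A Short Proof of the Asymptotics of Visual Error Criteria

Claude

*Autonomous unpublished manuscript*

Marron and Tsybakov showed that the planar distance between a kernel density estimate and its target is, to first order, the vertical error divided by $\sqrt{1+(f')^2}$. We obtain their result by taking expectations in one elementary inequality. The only statistical input is a pointwise bias and variance calculation. For a twice continuously differentiable density, a compactly supported Lipschitz kernel with integral 1 and first moment 0, and bandwidth $h_0n^{-1/5}$, the approximation holds with mean absolute error $O(n^{-1/2})$, uniformly on bounded sets.

KEY WORDS: Distance to a graph; Kernel density estimation; Weighted mean integrated squared error.

## 1. INTRODUCTION

Two steep curves can look almost identical in a plot although the vertical gap between them is large. The simplest example is a pair of lines of slope $m$ at vertical separation $s$, which are only $s/\sqrt{1+m^2}$ apart in the plane. Marron and Tsybakov (1995) built error criteria for curve estimation on planar distance. Their main mathematical result (their Proposition 1) says that the formula for lines remains correct, up to $o_p(n^{-2/5})$, for a smooth density $f$ and a kernel estimate $\hat f_n$ with bandwidth of order $n^{-1/5}$.

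Their proof replaces $\hat f_n$ by its tangent and traps the nearest point of the graph in a small planar region. It then calls on three probabilistic facts:

1. a bound for the supremum of $|\hat f_n''-f''|$ over a shrinking interval, whose verification is left to the reader;
2. consistency of the random slope of the tangent;
3. asymptotic normality of the vertical error.

Gefeller and Hjort (1997) carried that argument over to hazard rates, and we know of no other proof. Chen, Genovese, and Wasserman (2017, Lemma 2) gave a related linearization for density level sets, which rests on uniform convergence of the estimated gradient.

Here we show that a single pointwise mean squared error bound suffices. The idea is to compare each graph with a line of *nonrandom* slope, on a *nonrandom* window, and to bound the discrepancy by an *integral* of the error in slope. Expectation passes through an integral, so no supremum of a random process has to be estimated. The nearest point is never located, $\hat f_n$ is differentiated only once, and both directions of visual error are handled together.

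Section 2 recalls the criteria. Section 3 states the result, which contains that of Marron and Tsybakov, and derives its consequence for integrated error. The Appendix gives the complete proof.

Two ideas are retained from Marron and Tsybakov: comparison with a line, and the observation that the nearest point is no farther away than the vertical error. The bias and variance calculation is classical (see Rosenblatt 1956, Parzen 1962, and, for derivatives, Bhattacharya 1967). Bounding an increment by the integral of a derivative, and truncating in the manner of Chebyshev, are also standard devices. Our contribution is their combination in Lemma 1.

## 2. THE ERROR CRITERIA

For a continuous function $g$ on $\mathbb R$, let $G_g=\{(x,g(x)):x\in\mathbb R\}$ be its graph. The Euclidean distance from a point $(x_0,y_0)$ to this graph is

$$d((x_0,y_0),G_g)=\inf_x\sqrt{(x-x_0)^2+(g(x)-y_0)^2}.$$

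The quadratic visual error of Marron and Tsybakov, over a bounded interval $[a,b]$, is

$$\mathrm{VE}_2(g_1\to g_2)=\left[\int_a^b d((x,g_1(x)),G_{g_2})^2\,dx\right]^{1/2}.$$

It is not symmetric in $g_1$ and $g_2$, so there are two directions to analyze.

## 3. MATHEMATICAL ANALYSIS

Let $X_1,\ldots,X_n$ be independent with density $f$, and put

$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right).$$

We work under three conditions:

B1. $K$ is Lipschitz continuous with compact support, $\int K(u)\,du=1$, and $\int uK(u)\,du=0$.

B2. $f$ has two continuous derivatives on $\mathbb R$.

B3. $h=h_0n^{-1/5}$, where $h_0>0$ is fixed.

All three follow from assumptions A1–A6 of Marron and Tsybakov. Those assumptions also require $K$ to have a Lipschitz second derivative, which excludes the Epanechnikov and biweight kernels. Both kernels satisfy B1.

The two planar distances at a point $x_0$ are

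$$d_n(x_0)=d((x_0,f(x_0)),G_{\hat f_n}),\qquad d_n^*(x_0)=d((x_0,\hat f_n(x_0)),G_f).$$

The vertical error and its slope-corrected version are

$$s_n(x_0)=|\hat f_n(x_0)-f(x_0)|,\qquad v_n(x_0)=\frac{s_n(x_0)}{\sqrt{1+f'(x_0)^2}}.$$

*Proposition 1.* Under B1–B3, uniformly for $x_0$ in any bounded set,

$$E|d_n(x_0)-v_n(x_0)|=O(n^{-1/2})\quad\text{and}\quad E|d_n^*(x_0)-v_n(x_0)|=O(n^{-1/2}).\tag{1}$$

In particular, for every $x_0\in\mathbb R$,

$$n^{2/5}\big(d_n(x_0)-v_n(x_0)\big)\xrightarrow{p}0\quad\text{and}\quad n^{2/5}\big(d_n^*(x_0)-v_n(x_0)\big)\xrightarrow{p}0.\tag{2}$$

The two limits in (2) are the conclusion of Proposition 1 of Marron and Tsybakov. See the Appendix for the proof, which does not depend on the rest of this section.

Marron and Tsybakov went on to approximate the expected squared visual error by a weighted mean integrated squared error (MISE). Convergence in probability does not by itself justify that step, but (1) and a moment bound do.

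*Corollary 1.* Under B1–B3, for any bounded interval $[a,b]$, each of $E\,\mathrm{VE}_2(\hat f_n\to f)^2$ and $E\,\mathrm{VE}_2(f\to\hat f_n)^2$ equals

$$\int_a^b\frac{E(\hat f_n(x)-f(x))^2}{1+f'(x)^2}\,dx+o(n^{-4/5}).$$

To see this, fix $x\in[a,b]$ and suppress it from the notation. The variable $\hat f_n-E\hat f_n$ is a sum of independent centered terms, each bounded by $c=2\sup|K|/(nh)=O(h^4)$. Its variance is $V=O(h^4)$, by (A.2) below. Its fourth moment is therefore at most $3V^2+c^2V=O(h^8)$. The bias is $O(h^2)$, so $Es_n^4=O(h^8)$, and hence $Es_n^3=O(n^{-6/5})$.

Since $d_n$ and $v_n$ both lie in $[0,s_n]$, we have $|d_n^2-v_n^2|\le 2s_n^{3/2}|d_n-v_n|^{1/2}$. By the Cauchy–Schwarz inequality and (1),

$$E|d_n^2-v_n^2|\le2\,(Es_n^3)^{1/2}\,(E|d_n-v_n|)^{1/2}=O(n^{-17/20}),$$

uniformly on $[a,b]$. The same holds for $d_n^*$, and integration gives the corollary.

One may prefer to cut the graphs down to $[a,b]$. The proof of (1) uses only abscissas within $r=h^{3/2}$ of $x_0$, so (1) then holds uniformly on $[a+r,b-r]$, and (2) holds for $a<x_0<b$. The corollary is unchanged, because the two end strips contribute only $O(rn^{-4/5})$.

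## 4. CONCLUSION

Under B1–B3, the link between visual and vertical error rests on two facts:

1. The distance to a graph differs from the distance to a line by at most an integrated error in slope, plus a truncation term.
2. At each point, the kernel estimate has root mean squared error $O(h^2)$, and its slope has root mean squared error $O(h)$.

These yield the original proposition for a larger class of kernels, together with convergence in mean and the weighted MISE approximation on bounded intervals. We do not claim that the rate in (1) is best possible.

## APPENDIX: PROOF OF THE PROPOSITION

All of the geometry is in the following deterministic inequality, which is verified at the end of this Appendix.

*Lemma 1.* Let $g:\mathbb R\to\mathbb R$ be locally Lipschitz, let $x_0,y_0,m\in\mathbb R$, and put $s=|g(x_0)-y_0|$. Then for every $r>0$,

$$\left|d((x_0,y_0),G_g)-\frac{s}{\sqrt{1+m^2}}\right|\le\int_{x_0-r}^{x_0+r}|g'(x)-m|\,dx+\frac{s^2}{r}.\tag{A.1}$$

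We first compute the two moments needed to take expectations in (A.1). All $O$ terms are uniform for $x$ and $x_0$ in bounded sets. Set $K'=0$ on the null set, if any, where $K$ is not differentiable.

For $j=0,1$, the variable $\hat f_n^{(j)}(x)$ is the average of the independent variables $h^{-1-j}K^{(j)}((x-X_i)/h)$. A change of variable, with an integration by parts for the mean when $j=1$, gives

$$\begin{aligned}
E\hat f_n^{(j)}(x)&=\int K(u)f^{(j)}(x-hu)\,du=f^{(j)}(x)+O(h^{2-j}),\\
\operatorname{var}\hat f_n^{(j)}(x)&\le\frac1{nh^{1+2j}}\int K^{(j)}(u)^2f(x-hu)\,du=O(h^{4-2j}).
\end{aligned}\tag{A.2}$$

The first line uses Taylor's formula, B1, and the local boundedness of $f''$. The second uses $1/n=O(h^5)$. Consequently,

$$Es_n(x_0)^2=O(h^4)\quad\text{and}\quad E|\hat f_n'(x)-f'(x)|=O(h).$$

Now apply the lemma with $m=f'(x_0)$ and $r=h^{3/2}$. Take $(g,y_0)=(\hat f_n,f(x_0))$ for $d_n$, and $(g,y_0)=(f,\hat f_n(x_0))$ for $d_n^*$. In both cases $s=s_n(x_0)$. In both cases also $E|g'(x)-m|=O(h)$ for $|x-x_0|\le r$, because $|f'(x)-m|=O(r)$ there. By Fubini's theorem, the right side of (A.1) has expectation

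$$O(rh)+O(h^4/r)=O(h^{5/2})=O(n^{-1/2}).$$

This proves (1), and Markov's inequality gives (2). ∎

### Proof of the Lemma

Let $P=(x_0,y_0)$ and $\ell(x)=g(x_0)+m(x-x_0)$. The distance from $P$ to the line $G_\ell$ is $s/\sqrt{1+m^2}$, so the left side of (A.1) is $|d(P,G_g)-d(P,G_\ell)|$. Both graphs pass through $(x_0,g(x_0))$, so both distances lie in $[0,s]$.

If $s>r$, their difference is at most $s\le s^2/r$.

If $s\le r$, every point with $|x-x_0|>r$ is farther than $s$ from $P$, so both infima may be taken over $|x-x_0|\le r$. For each such $x$, the triangle inequality shows that the distances from $P$ to $(x,g(x))$ and to $(x,\ell(x))$ differ by at most

$$|g(x)-\ell(x)|=\left|\int_{x_0}^x(g'(t)-m)\,dt\right|\le\int_{x_0-r}^{x_0+r}|g'(t)-m|\,dt.$$

The two infima therefore differ by no more than this integral. ∎
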